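# Minimax rates for the functional component of a multivariate partially linear model with proportionally many linear covariates

Claude

*Autonomous unpublished manuscript*

**Abstract:** In a partially linear model with a fixed number $p$ of linear covariates, an $\alpha$-smooth functional component on $[0,1]^q$ has minimax squared error $n^{-2\alpha/(2\alpha+q)}$. We determine the minimax exponent whenever $p/n\to\gamma\in[0,\infty)$, at a point and in $L_2$, for fixed and random designs. The coefficient vector has bounded norm and need not be sparse. Given the nonparametric covariate, the linear covariates have a $\rho$-smooth mean, an unknown covariance matrix with eigenvalues in $[1/\kappa,1]$, and satisfy two fourth moment conditions. The errors have finite variance and a regular density. The classical rate holds below an explicit threshold $\gamma_*$ and fails by a power of $n$ above it. This threshold equals one if $\rho<\alpha$ and exceeds one otherwise. From the threshold on, both risks are found up to a factor $n^{o(1)}$. In contrast with fixed $p$, their exponents can differ.

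**Key words and phrases:** Partially linear model, minimax rate of convergence, functional component, proportional asymptotics, harmonic measure, Assouad's lemma.

## 1. Introduction

Partially linear models allow a few variables to act on a response in an unspecified way while the remaining ones are adjusted for linearly. The list of adjustments can be as long as the sample, with no reason to think that most coefficients vanish. It is then natural to ask how much accuracy the adjustment takes away from the nonparametric part.

We study the model

$$Y_i=a+X_i'\beta+f(U_i)+\varepsilon_i,\qquad i=1,\dots,n, \tag{1.1}$$

where $X_i\in\mathbb R^p$, $U_i\in[0,1]^q$, and $f$ has smoothness $\alpha$. For fixed $p$, Brown, Levine and Wang (2014) constructed a difference based estimator of $f$. Levine (2015) proved that its squared error rate $n^{-2\alpha/(2\alpha+q)}$, the rate of Stone (1982), is minimax at a point and in $L_2$ for both designs. Large $p$ with sparse $\beta$ was treated by Müller and van de Geer (2015) and Yu, Levine and Cheng (2019). Their bounds are not informative when the number of nonzero coefficients is of order $n$.

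For dense $\beta$ and unknown covariance, the closest work concerns models without a functional component. Kong and Valiant (2018) estimated the noise variance with $p>n$ by polynomial approximation. Chen, Liu and Mukherjee (2024) obtained root-$n$ estimators of functionals when the sample covariance is invertible. Lu (2026) found the minimax rate for a fixed linear functional of $\beta$ when $p/n\to\gamma$. Its exponent is given by elliptic integrals in $\gamma$ and the condition number. The quantity $\omega$ below plays that role here. We claim no priority for it or for the estimation of a single linear form of $\beta$, although we prove everything we use about them.

Estimating $f$ requires removing the whole function $h(u)'\beta$ from the regression of $Y$ on $U$, where $h(u)=\mathbb E(X\mid U=u)$ is itself unknown. Under the assumptions of Section 2, we find the minimax exponents of both risks for all $\alpha,\rho>0$ and $\gamma\in[0,\infty)$, where $\rho$ is the smoothness of $h$. When $\rho\ge\alpha$, the answer is the slower of $n^{-2\alpha/(2\alpha+q)}$ and $n^{-\omega}$, up to $n^{o(1)}$, as the results on linear functionals would suggest. When $\rho<\alpha$, three further exponents appear, and the $L_2$ risk can be polynomially smaller than the risk at a point.

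The estimator is built as follows. We difference most of the data, compute ridge estimators of $\beta$ at complex penalties, and extrapolate them toward zero penalty. Extrapolating further lowers the bias and raises the variance. We then subtract an estimate of $h'\beta$ from a smoother of $Y$, using a different amount of extrapolation at each resolution. For the $L_2$ risk, the amount also varies with the estimated principal components of $h$.

Section 2 treats the fixed design and Section 3 the random design.

## 2. Optimal rates of convergence for the deterministic design case

Here $n=m^q$, the points $U_i$ form the grid $\{1/m,\dots,1\}^q$, and $P_U$ is Lebesgue measure on $[0,1]^q$. The vectors $X_i$ are independent. We write $\|\cdot\|$ for the Euclidean norm, the operator norm, or the total variation of a measure, and $\|\cdot\|_F$ for the Frobenius norm. A prime denotes transposition without conjugation.

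Let $\lfloor\alpha\rfloor$ be the largest integer strictly below $\alpha$. The ball $\Lambda^\alpha(M)$ consists of functions whose derivatives up to order $\lfloor\alpha\rfloor$ are bounded by $M$, those of top order being $(\alpha-\lfloor\alpha\rfloor)$-Hölder with constant $M$.

Fix $\alpha,\rho,M>0$, $\kappa>1$ and $L\ge3$. The class $\mathcal P$ consists of the models (1.1), with arbitrary $a$, that satisfy the following.

- **(A1)** $f\in\Lambda^\alpha(M)$, $\int f\,dP_U=0$, and $\|\beta\|\le M$.
- **(A2)** $X_i=h(U_i)+V_i$ with $\mathbb E(V_i\mid U_i)=0$, and $v'h\in\Lambda^\rho(M)$ for every unit vector $v$.
- **(A3)** Given $U_i$, the covariance of $V_i$ has eigenvalues in $[1/\kappa,1]$. For some nonrandom matrix $\Sigma_*$, all unit $v$ and all real matrices $A$,
$$\mathbb E\{(v'V_i)^4\mid U_i\}\le L,\qquad \mathbb E\{(V_i'AV_i-\operatorname{tr}A\Sigma_*)^2\mid U_i\}\le Lp\|A\|^2 .$$

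Gaussian $V_i$ with a common covariance in the stated range satisfy (A3).

The errors are iid, independent of the covariates, with mean zero and finite variance. Their density $p_\varepsilon$ is fixed and satisfies

$$\int\Big(\sqrt{p_\varepsilon(y+v)}-\sqrt{p_\varepsilon(y)}\Big)^2dy\le p_*v^2\quad\text{for all }v. \tag{2.1}$$

A quadratic bound on the Kullback distance between small shifts, as assumed by Levine (2015), implies (2.1). The two minimax risks are

$$R_n(u_0)=\inf_{\hat f}\sup_{\mathcal P}\mathbb E(\hat f(u_0)-f(u_0))^2,\qquad R_n=\inf_{\hat f}\sup_{\mathcal P}\mathbb E\int_{[0,1]^q}(\hat f-f)^2 .$$

For $\gamma>1$, put $s_\pm=(\sqrt\gamma\pm1)^2$, $\ell_0=\gamma/(\kappa-1)-1/\kappa$ and $P(x)=(x+\ell_0)(x-s_-)(x-s_+)$. Define

$$\omega=\omega(\gamma,\kappa)=\int_{-\ell_0}^{0}\frac{dx}{\sqrt{|P(x)|}}\Big/\int_{-\ell_0}^{s_-}\frac{dx}{\sqrt{|P(x)|}}, \tag{2.2}$$

and set $\omega=1$ for $\gamma\le1$. This function is continuous. It decreases strictly from $1$ to $0$ as $\gamma$ runs over $[1,\infty)$; see Section 2.1. Let

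$$\Phi(x,y)=\frac{2\alpha x}{2\alpha+\max(y,0)},\qquad \eta=q\omega-2\rho(1-\omega),\qquad \bar\omega=\frac{1+\omega}2 ,$$

so that $\Phi(1,q)$ is the classical exponent. Our exponents are

$$r_0=\min\{\Phi(1,q),\ \Phi(\omega,\eta)\},$$

$$r_2=\min\Big\{\Phi(1,q),\ \ \Phi\big(\omega,\eta-q(1-\omega)\big),\ \ \max\{\Phi(\omega,\eta),\Phi(\bar\omega,q\bar\omega)\}\Big\}.$$

Let $\gamma_*=1$ if $\rho<\alpha$. If $\rho\ge\alpha$, let $\gamma_*>1$ be the solution of $\omega(\gamma_*,\kappa)=2\alpha/(2\alpha+q)$.

We first record four known results that the proof needs.

**Lemma 2.1.**

1. *(Assouad; see Tsybakov (2009).) Let $P_{\mathbf s}$, $\mathbf s\in\{\pm1\}^K$, be within total variation $1/2$ whenever their indices differ in one place. For any estimator of $\mathbf s$, the expected number of wrong signs is at least $K/4$ under some $P_{\mathbf s}$.*
2. *(Tropp (2016).) For independent positive semidefinite $k\times k$ matrices, $\mathbb E\|\sum T_j\|\le2\|\sum\mathbb ET_j\|+C\log(2k)\,\mathbb E\max_j\|T_j\|$, with $C$ absolute.*
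3. *(Davidson and Szarek (2001).) If $p\ge n$, the singular values of an $n\times p$ standard Gaussian matrix lie within $\sqrt n+x$ of $\sqrt p$ with probability at least $1-2e^{-x^2/2}$.*
4. *(Richter (1957).) Given a finite positive measure and $k$ integrable functions, some positive measure with at most $k$ atoms gives them the same integrals.*

**Theorem 2.2.** *Consider the grid design, the class $\mathcal P$ and errors as above. Let $p/n\to\gamma\in[0,\infty)$ and $u_0\in[0,1]^q$. Then*

1. *$R_n(u_0)=n^{-r_0+o(1)}$;*
2. *$R_n=n^{-r_2+o(1)}$;*
3. *if $\gamma<\gamma_*$, then $R_n(u_0)\asymp R_n\asymp n^{-2\alpha/(2\alpha+q)}$, while if $\gamma>\gamma_*$, both $r_0$ and $r_2$ are smaller than $2\alpha/(2\alpha+q)$.*

**Remark 2.3.** Always $r_2\ge r_0$. Direct comparison of the entries shows that $r_2>r_0$ exactly when $\gamma>1$, $\eta>0$ and $\rho<\alpha/(1+\omega)$. For example, take $q=\alpha=1$, $\rho=1/4$ and $\omega=4/5$. Then $r_0=16/27$ and $r_2=18/29$, against the classical $2/3$.

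**Remark 2.4.** The lower bounds use only Gaussian covariates. The estimators depend on $\gamma$ and on the constants defining the model, but not on $h$ or the covariance. For $\gamma\ge\gamma_*$ we do not determine the factor $n^{o(1)}$.

The rest of this section proves the theorem. Throughout, $n$ is large, and constants are uniform over $\mathcal P$.

### 2.1. The exponent $\omega$

Let $\gamma>1$. The Schwarz–Christoffel map $\Theta(z)=\int_{s_-}^z(-P)^{-1/2}$ sends the upper half-plane onto a rectangle $(0,\mathsf a)\times(0,\mathsf b)$. The interval $[s_-,s_+]$ goes to the bottom side and $(-\infty,-\ell_0]$ to the top. Moreover $\Theta(0)=i(1-\omega)\mathsf b$.

Extended evenly, $1-\operatorname{Im}\Theta/\mathsf b$ is harmonic off these two intervals. The map $w\mapsto w+\gamma w/(w-1)$ fixes $0$ and takes

$$\mathcal D=\{|w-1|<\sqrt\gamma\}\setminus[1/\kappa,1]$$

conformally onto their complement. Hence $\omega=\mathsf u(0)$, where $\mathsf u$ is harmonic in $\mathcal D$, equals $1$ on the circle, and equals $0$ on the slit. The maximum principle gives strict monotonicity in $\gamma$. Continuity and the limits at $1$ and $\infty$ follow from (2.2).

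**Lemma 2.5.** *Let $\gamma>1$ and $0<\omega'<\omega<\omega''<1$.*

1. *There are $C_0$ and a compact set $E\subset\{|w-1|=\sqrt\gamma,\ \operatorname{Im}w>0\}$ with the following property. For each $\tau\in(0,1]$, some finitely supported complex measure $\mu$ on $E$ satisfies*
$$\|\mu\|\le C_0\tau^{\omega'-1},\qquad \sup_{x\in[1/\kappa,1]}\Big|\frac1x-\operatorname{Re}\int\frac{\mu(dw)}{x-w}\Big|\le C_0\tau^{\omega'}.$$
2. *There are $\ell_*>\ell_0$ and an interval $I$ containing $[s_-,s_+]$ in its interior with the following property. For each $\tau\in[n^{-1/2},1]$, some function $r(y)=\sum_{j\le k_0}\nu_j\ell_j/(y+\ell_j)$, with $k_0=O(\log n)$, $\ell_j\ge\ell_*$ and real weights with $\sum|\nu_j|\le1$, satisfies*
$$r(0)\gtrsim\tau^{\omega''},\qquad \sup_I|r|\lesssim\tau .$$

*Proof.* 1. We use the classical two-constants argument. Let $\nu$ be a real measure on $[1/\kappa,1]$ with $\|\nu\|=1$, and let $F(w)=\int(x-w)^{-1}d\nu(x)$. Put $\delta=(\omega-\omega')/2$. On $\{\mathsf u\ge\delta\}$ we have $|F|\le C$, with $C$ independent of $\nu$.

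Choose a continuous, conjugation symmetric function $0\le\chi\le1$ on the circle. Let it equal $1$ near the two real points, and let its harmonic extension satisfy $\chi(0)<\delta$. Let $E$ be the upper half of the closure of $\{\chi<1\}$ on the circle, and put $\vartheta=\sup_E|F|/C\le1$.

On the boundary of $\{\mathsf u>\delta\}$,

$$\log(|F|/C)\le(\mathsf u-\delta-\chi)\log\vartheta .$$

By subharmonicity this also holds at $0$, so $|F(0)|\le C\vartheta^{\omega'}$. Thus, for every real $\nu$,

$$|F(0)|\lesssim\|\nu\|^{1-\omega'}\sup_E|F|^{\omega'}\le\tau^{\omega'-1}\sup_E|F|+\tau^{\omega'}\|\nu\| .$$

The right side is the support function of the convex set of functions $\operatorname{Re}\int(x-w)^{-1}d\mu+g(x)$ with $\|\mu\|\le\tau^{\omega'-1}$ and $\sup|g|\le\tau^{\omega'}$. By the Hahn–Banach theorem, a fixed positive multiple of $1/x$ lies in the closure of this set. This proves part 1.

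2. Choose $\ell_0<\ell_*<\ell_{**}$ and $I\subset(0,\infty)$ close enough to $\ell_0$ and $[s_-,s_+]$ that the ratio (2.2) formed from $\ell_{**}$ and $I$ is below $\omega''$. Use these parameters in $\Theta$. For a positive integer $j$, put

$$F=\cos(j\pi\Theta/\mathsf a),\qquad \Lambda=e^{j\pi\mathsf b/\mathsf a}.$$

The function $F$ is real on $(-\ell_{**},\infty)$, so it extends holomorphically to $\mathbb C\setminus(-\infty,-\ell_{**}]$. It satisfies $|F|\le\Lambda$ everywhere, $|F|\le1$ on $I$, and $F(0)\ge\Lambda^{1-\omega''}/2$.

Take $j$ with $\Lambda\asymp1/\tau$. Cauchy's formula gives

$$\frac{F(y)}{\Lambda(y+\ell_*)}=\int\frac{\ell}{y+\ell}\,\nu(d\ell).$$

Here the real measure $\nu$ has a bounded atom at $\ell_*$ and a density $O(\ell^{-2})$ on $[\ell_{**},\infty)$. This function obeys both required bounds.

It remains to discretize. With $b=\max I$, the series

$$\frac{\ell}{y+\ell}=\sum_{i\ge0}\frac{(b-y)^i\,\ell}{(\ell+b)^{i+1}}$$

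converges geometrically, uniformly in $y\in[0,b]$ and $\ell\ge\ell_*$. Apply Lemma 2.1(4) to the positive and negative parts of $\nu$, preserving their masses and the first $C\log n$ terms. The resulting error is at most $1/n$. Division by a constant finishes the proof. □

### 2.2. Extrapolated difference based estimators of $\beta$

**Proposition 2.6.** *Let $0<\omega'<\omega$, or let $\omega'=1$ if $\gamma<1$. There is $\delta\in(0,1/6)$ with the following property. From any set of at least $(1-4\delta)n$ observations, wherever their design points lie, one can construct estimators $\hat\beta_\tau$, $0<\tau\le1$, such that for all nonrandom matrices $A$,*

$$\mathbb E\|A(\hat\beta_\tau-\beta)\|^2\lesssim\|A\|^2(\tau^{2\omega'}+n^{-2\alpha/q})+\tau^{2\omega'-2}\frac{\|A\|_F^2}n,\qquad \mathbb E\|\hat\beta_\tau\|^2\lesssim\tau^{2\omega'-2}.$$

*Proof.* If $\omega'<1$, choose $\gamma_1>\max(\gamma,1)$ and $\kappa_1>\kappa$ with $\omega(\gamma_1,\kappa_1)>\omega'$. If $\omega'=1$, take $\gamma_1=1$ and $\kappa_1=2\kappa$. Choose $\delta$ with $\gamma/(1-6\delta)<\gamma_1$.

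*Step 1: differencing.* Let $d_0$ be the dimension of the polynomials of degree at most $\lfloor\alpha\rfloor$. Fix $d$ with $d/(d+d_0)\ge1-\delta$. Divide the cube into at most $\delta n/(d+d_0)$ cells of side $\asymp n^{-1/q}$. Within each cell, form as many disjoint blocks of $d+d_0$ observations as possible. At most $\delta n$ observations are left over.

In block $b$, apply $d$ orthonormal contrasts that annihilate these polynomials, and multiply by $\sqrt{\kappa/\kappa_1}$. We obtain independent blocks

$$D_b=Z_b\beta+\tilde f_b+\tilde\varepsilon_b\in\mathbb R^d,\qquad \|\tilde f_b\|\lesssim n^{-\alpha/q},\qquad \|\mathbb EZ_b\|=o(1).$$

The stacked matrix $Z$ has $n'\ge(1-6\delta)n$ rows. Put $S=Z'Z/n'$, $\Gamma=\mathbb ES$ and $\beta^\circ=\Gamma^{-1}\mathbb EZ'D/n'$.

Up to $o(1)$ in norm, $\Gamma$ is $\kappa/\kappa_1$ times a convex combination of the covariances of the $V_i$, and the remainder is positive semidefinite. Its eigenvalues $x_j$ therefore lie in $[1/\kappa_1,1]$. Also $\|\beta^\circ-\beta\|\lesssim n^{-\alpha/q}$.

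For complex $v$ and $A$,

$$\mathbb E\|Z_bv\|^4\lesssim\|v\|^4,\qquad \mathbb E\|Z_bAZ_b'-\operatorname{tr}(A\Gamma)I_d\|^2\lesssim n\|A\|^2 . \tag{2.3}$$

Indeed, (A3) and the bound $\mathbb E|V_i'AV_j|^2\le\|A\|_F^2$ for $i\ne j$ give the second inequality with $(\kappa/\kappa_1)\Sigma_*$ in place of $\Gamma$. Taking traces and expectations and averaging over $b$ shows that the two centerings differ by $O(\sqrt n\|A\|)$.

*Step 2: ridge estimators.* This is a block version of the leave-one-out method of Silverstein and Bai (1995). For $z$ in a compact subset $\mathcal Z$ of the open upper half-plane, define

$$R=(S-z)^{-1},\qquad \hat\theta(z)=RZ'D/n',\qquad w(z)=z\,(1+\mathbb E\operatorname{tr}(\Gamma R)/n').$$

With $G=ZZ'/n'$, define the observable quantity $\hat w(z)=-n'/\operatorname{tr}(G-z)^{-1}$. Both $w$ and $\hat w$ have imaginary part at least $\operatorname{Im}z$, and $w$ is bounded on $\mathcal Z$. We claim that

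$$\mathbb E\sup_{\mathcal Z}\Big|\frac1{\hat w}-\frac1w\Big|^2\lesssim\frac1n,\qquad \mathbb E\sup_{\mathcal Z}\big\|A\{\hat\theta-(\Gamma-w)^{-1}\Gamma\beta^\circ\}\big\|^2\lesssim\frac{\|A\|_F^2}n . \tag{2.4}$$

The functions involved are holomorphic. By the mean value inequality, it suffices to prove these bounds for each $z$ in a slightly larger compact set.

Let $R_b$ and $\hat\theta_b$ be computed without block $b$, keeping the normalization $n'$. Put $e_b=D_b-Z_b\hat\theta_b$, and let $g_b$ be the $b$th diagonal block of $(G-z)^{-1}$, so that $\|g_b\|\le1/\operatorname{Im}z$. The Schur complement formula and the normal equations give

$$g_b^{-1}=-z\Big(I+\frac{Z_bR_bZ_b'}{n'}\Big),\qquad \hat\theta-\hat\theta_b=-\frac z{n'}R_bZ_b'g_be_b,\qquad \hat\theta=\frac1{n'}\sum_bZ_b'g_be_b . \tag{2.5}$$

Since $R-R_b$ has rank at most $d$, we have $|\operatorname{tr}\Gamma(R-R_b)|\lesssim1$. The Efron–Stein inequality gives $\operatorname{Var}(\operatorname{tr}\Gamma R)\lesssim n$. Together with (2.3), this yields $\mathbb E\|g_b^{-1}+wI\|^2\lesssim1/n$, and hence

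$$\mathbb E\|g_b+I/w\|^2\lesssim1/n. \tag{2.6}$$

Averaging traces proves the first claim.

Next, $\|\hat\theta_b\|\lesssim\|D\|/\sqrt n$, so $\mathbb E\|\hat\theta_b\|^2\lesssim1$. By (2.3) and independence, $\mathbb E\|Z_by\|^2\|e_b\|^2\lesssim1$ for every bounded vector $y$ determined by the other blocks. For unit $v$, (2.5) then gives $\mathbb E|v'(\hat\theta-\hat\theta_b)|^2\lesssim n^{-2}$. Consequently,

$$\operatorname{Var}(v'\hat\theta)\lesssim1/n,\qquad \|\mathbb E\hat\theta-\mathbb E\hat\theta_b\|\lesssim1/n .$$

Insert (2.6) into the last identity of (2.5) and apply the Cauchy–Schwarz inequality. In Euclidean norm,

$$\mathbb E\hat\theta=-w^{-1}\Gamma(\beta^\circ-\mathbb E\hat\theta)+O(n^{-1/2}).$$

Solving for $\mathbb E\hat\theta$ and using the variance bound proves the second claim.

*Step 3: the range of $w$.* Apply the preceding calculation to the noiseless responses $D=Zv$, with $\|v\|=1$. It gives

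$$\|z\,\mathbb ER-w(\Gamma-w)^{-1}\|\lesssim n^{-1/2}. \tag{2.7}$$

Define

$$\zeta(w)=w-\frac1{n'}\sum_j\frac{x_jw}{x_j-w},\qquad Q(w)=\frac1{n'}\sum_j\frac{x_j^2}{|x_j-w|^2}.$$

By (2.7), $\zeta(w(z))=z+O(n^{-1/2})$. Since $\operatorname{Im}\zeta(w)=(1-Q(w))\operatorname{Im}w$, it follows that $Q(w(z))<1$. The Cauchy–Schwarz inequality gives

$$|\zeta(w_1)-\zeta(w_2)|\ge|w_1-w_2|\big(1-\sqrt{Q(w_1)Q(w_2)}\big).$$

Thus, whenever $Q(w_1)\le1-c$ with $c>0$,

$$|w(z)-w_1|\le(2/c)\,|z-\zeta(w_1)|+O(n^{-1/2}). \tag{2.8}$$

*Step 4: the case $\omega'<1$.* Take $E$ and $C_0$ from Lemma 2.5(1), applied to $(\gamma_1,\kappa_1)$. For $w_1\in E$ and $0\le x\le1$,

$$|w_1-x|\ge\sqrt{\gamma_1}-1+x\ge x\sqrt{\gamma_1}.$$

Hence $Q(w_1)\le p/(n'\gamma_1)\le1-c$. It follows that $\zeta(E)$ lies in a compact subset $\mathcal Z$ of the open upper half-plane that does not depend on $\Gamma$.

Let $\mathcal Z_n$ be a finite $n^{-1/2}$-net of $\mathcal Z$. By (2.8), each point of $E$ is within $O(n^{-1/2})$ of $w(\mathcal Z_n)$. Choose complex weights $\hat\mu_z$, $z\in\mathcal Z_n$, measurably so as to minimize

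$$\sup_{x\in[1/\kappa_1,1]}\Big|\frac1x-\operatorname{Re}\sum_z\frac{\mu_z}{x-\hat w(z)}\Big|\qquad\text{subject to}\quad\sum_z|\mu_z|\le C_0\tau^{\omega'-1}.$$

Set $\hat\beta_\tau=\operatorname{Re}\sum_z\hat\mu_z\hat\theta(z)$.

Let $\Delta=n^{-1/2}+\sup_{\mathcal Z}|1/\hat w-1/w|$. Uniformly in $x$ and $z$, we have $|(x-\hat w)^{-1}-(x-w)^{-1}|\lesssim\Delta$. Comparing with the weights of Lemma 2.5(1) gives

$$\Big\|\Gamma^{-1}-\operatorname{Re}\sum_z\hat\mu_z(\Gamma-w(z))^{-1}\Big\|\lesssim\tau^{\omega'}+\Delta\tau^{\omega'-1}.$$

The first assertion now follows from (2.4) and the bound on $\|\beta^\circ-\beta\|$. The second follows from $\|\hat\theta(z)\|\lesssim\|D\|/\sqrt n$.

*Step 5: the case $\omega'=1$.* We show that $\lambda_{\min}(S)\ge c$ with probability $1-O(1/n)$. Split the blocks into two groups of size $\asymp n$, the first having more than $(1+c)p$ rows.

Apply Steps 2 and 3 to the first group with $w_1=0$ and $z=iy$, where $y>0$ is small and fixed. By (2.7) and (2.8), $\|z\mathbb ER\|\le Cy$, with $C$ independent of $y$. Let $\Pi$ project onto the eigenvectors of this group's matrix $S$ with eigenvalues at most $y$. We have $\operatorname{rank}\Pi\le2\operatorname{Re}\operatorname{tr}(-zR)$, and this trace has variance $O(n)$. Therefore $\operatorname{rank}\Pi\le Cyn$ with probability $1-O(1/n)$. Condition on such a first group.

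A unit vector $v$ with $\|v-\Pi v\|>\sqrt y$ satisfies $v'Sv\gtrsim y^2$. For the remaining unit vectors we use the small-ball method of Koltchinskii and Mendelson (2015). Let $\psi(v)$ be the average of $\min(|(Z_bv)_1|,1)$ over the second group. The second and fourth moment bounds imply $\mathbb E\psi(v)\ge c_0>0$. Symmetrization and contraction give, over these vectors,

$$\mathbb E\sup_v|\psi-\mathbb E\psi|\lesssim\sqrt{\operatorname{rank}\Pi/n}+\sqrt{yp/n}\lesssim\sqrt y .$$

For small $y$, the bounded differences inequality yields $\inf\psi\ge c_0/2$ outside an exponentially small event. Since $v'Sv\gtrsim\psi(v)^2$, the eigenvalue bound follows.

Let $\hat\beta_\tau$ be the least squares estimator when $\lambda_{\min}(S)\ge c$, and zero otherwise. On that event, given $Z$, its bias has norm $O(n^{-\alpha/q})$ and its covariance has norm $O(1/n)$. Both assertions follow. □

### 2.3. Upper bounds

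Fix $\omega'$ as in Proposition 2.6, with the corresponding $\eta'$ nonzero. Let $r'$ be $r_0$ or $r_2$, according to the risk, evaluated at $\omega'$. Choose a dyadic $t_*\asymp n^{-r'/(2\alpha)}$. From the definition of $\Phi$,

$$n^{-x}t^{-y}\lesssim n^{-r'}\quad\text{for all }t\in[t_*,1],\qquad\text{provided that }r'\le\Phi(x,y). \tag{2.9}$$

Apart from the final centering, we use only one property of the design.

**(D)** For every dyadic cube $\mathcal Q$ of side $t\ge t_*$ and every polynomial $\pi$ of degree at most $\lceil\max(\alpha,\rho)\rceil$, we have $n^{-1}\sum_{U_i\in\mathcal Q}\pi(U_i)^2\asymp\int_{\mathcal Q}\pi^2$.

On the grid this follows from Riemann sums, because $mt_*\to\infty$.

Let $W_{t,i}(u)$ be the weights of the least squares polynomial fit of that degree on the dyadic cube of side $t$ containing $u$. Put $N=nt^q$. By (D), $O(N)$ of these weights are nonzero, and each is $O(1/N)$. Define $\Delta_{1,i}=W_{1,i}$, and $\Delta_{t,i}=W_{t,i}-W_{2t,i}$ for $t<1$. Let $h_t=\sum_i\Delta_{t,i}h(U_i)$.

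Polynomial reproduction gives $\|h_t(u)\|\lesssim t^\rho$. Uniformly in $u$,

$$\sum_iW_{t_*,i}(u)Y_i=a+f(u)+\sum_{t\ge t_*}h_t(u)'\beta+\mathrm{rem}(u),\qquad \mathbb E\,\mathrm{rem}(u)^2\lesssim n^{-r'}. \tag{2.10}$$

We estimate each $h_t'\beta$, subtract these estimates from the left side, and subtract the integral of the result. The last operation removes $a$ and preserves the risk bounds below.

Give each observation an independent label: $1$, $2$ or $3$ with probability $\delta$ each, and $0$ otherwise. Compute $\hat\beta_\tau$ from label $0$. On the exponentially small event that fewer than $(1-4\delta)n$ observations have this label, set $\hat f=0$.

We use Proposition 2.6 in the following form. Suppose that $(A,\Xi)$ is independent of $\hat\beta_\tau$ given the labels, with $\|A\|_F\lesssim1$ and $\mathbb E\|A\|^2\lesssim\lambda$. Suppose also that $\mathbb E(\|\Xi y\|^2\mid\text{labels})\lesssim s^2\|y\|^2$ for fixed $y$, where $s^2\ge1/n$. The choice $\tau^2=\min(1,s^2/\lambda)$ gives

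$$\mathbb E\|(A+\Xi)\hat\beta_\tau-A\beta\|^2\lesssim\lambda^{1-\omega'}s^{2\omega'}+s^2+n^{-2\alpha/q}. \tag{2.11}$$

**1. Risk at a point.** Write $\delta^{-1}\sum_{\text{label }3}\Delta_{t,i}(u)X_i'=A+\Xi$, where $A$ is the conditional mean given the labels. Then $\|A\|\lesssim1$ and $\mathbb E\|A'-h_t(u)\|^2\lesssim1/N$. Apply (2.11) with $\lambda=t^{2\rho}+1/N$ and $s^2=1/N$. It estimates $h_t(u)'\beta$ with mean squared error

$$\lesssim n^{-\omega'}t^{-\eta'}+1/N+n^{-2\alpha/q}.$$

The square roots of the first two terms sum geometrically over $t$. The last term is negligible even after summation. By (2.9) and (2.10),

$$\sup_u\sup_{\mathcal P}\mathbb E(\hat f(u)-f(u))^2\lesssim n^{-r_0(\omega')}. \tag{2.12}$$

**2. The $L_2$ risk.** Fix $t$. Take an orthonormal basis of the piecewise polynomials at this scale, each element supported in one cube. It has $K\asymp t^{-q}$ elements. Let $w_{li}$ be the coefficients of $\Delta_{t,i}$, and let $w_i=(w_{li})_{l\le K}$.

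We have $|w_{li}|\lesssim\sqrt K/n$. This coefficient vanishes unless $U_i$ and the $l$th basis function belong to the same cube of side $\min(2t,1)$. Consequently,

$$\Big\|\sum_iw_iw_i'\Big\|\lesssim\frac1n,\qquad \sum_iw_{li}^4\lesssim\frac K{n^3},\qquad \sum_i|w_{li}|\lesssim K^{-1/2}. \tag{2.13}$$

The coefficient matrix $H=\sum_iw_ih(U_i)'$ of $h_t$ satisfies $\|H\|_F^2\lesssim t^{2\rho}$. Our target is $H\beta$. For $j=1,2,3$, write

$$\hat H_j=\delta^{-1}\sum_{\text{label }j}w_iX_i'=H_j+\Xi_j,$$

where $H_j$ is the conditional mean given the labels. By (2.13), $\|H_j\|_F\lesssim1$ and $\mathbb E\|H_j-H\|_F^2\lesssim K/n$.

We claim that, given the labels, every fixed matrix $B$ with $O(n)$ columns satisfies

$$\mathbb E\|\Xi_jB\|^2\lesssim\frac{\log n}n\,\big(K\|B\|^2+\|B\|_F^2\big). \tag{2.14}$$

Let $y_l'$ be the rows of $\Xi_jB$. They form independent groups of bounded size. By (2.13) and (A3),

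$$\|\mathbb Ey_ly_l'\|\lesssim\frac{\|B\|^2}n,\qquad \mathbb E\|y_l\|^2\lesssim\frac{\|B\|_F^2}n,\qquad \operatorname{Var}\|y_l\|^2\lesssim\frac{K\|B\|^4+\|B\|^2\|B\|_F^2}{n^2}.$$

The two variance terms come from the diagonal and off-diagonal parts of the quadratic form in the $V_i$. Bound $\mathbb E\max_l\|y_l\|^2$ by the largest mean plus the square root of the sum of the variances. Lemma 2.1(2) then proves (2.14).

Taking $B=I$ gives $\mathbb E\|\hat H_2\|^2\lesssim\log n$. Let $\hat\Omega$ be the symmetric part of $\hat H_1\hat H_2'$. Since

$$\hat H_1\hat H_2'-H_3H_3'=\Xi_1\hat H_2'+H_1\Xi_2'+(H_1H_2'-H_3H_3'),$$

two further applications of (2.14), with $B=\hat H_2'$ and $B=H_1'$, yield

$$\mathbb E\|\hat\Omega-H_3H_3'\|\lesssim\sqrt{K/n}\,\log n .$$

Order the eigenvectors of $\hat\Omega$ by decreasing eigenvalue. For dyadic $J\le K$, let $\Pi_J$ project onto those numbered $J,\dots,\min(2J-1,K)$. Weyl's inequality gives

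$$\|\Pi_JH_3\|^2\le\min\Big\{\|H_3\|_F^2,\ \ \|H_3\|_F^2/J+2\|\hat\Omega-H_3H_3'\|\Big\}.$$

Its expectation is therefore at most a constant times

$$\lambda_J=t^{2\rho}/J+\min\{t^{2\rho},N^{-1/2}\}\log n+1/N .$$

Given the labels, $\Pi_J$ is independent of $\Xi_3$. Hence (2.11) applies to $A=\Pi_JH_3$ and $\Xi=\Pi_J\Xi_3$, with $s^2=J/n$. Let $\tau_J$ be the resulting tuning parameter, and estimate $H\beta$ by

$$\sum_J\Pi_J\hat H_3\hat\beta_{\tau_J}.$$

Replacing $H_3\beta$ by $H\beta$ costs $O(1/N)$. Maximize $\lambda_J^{1-\omega'}(J/n)^{\omega'}$ term by term over $1\le J\le K$. Up to a power of $\log n$, the mean squared error is at most

$$n^{-\omega'}\max\{1,t^{-(\eta'-q(1-\omega'))}\}+\min\{n^{-\omega'}t^{-\eta'},\,N^{-(1+\omega')/2}\}+1/N+n^{-2\alpha/q}.$$

By (2.9), this is $O(n^{-r_2(\omega')})$. Summing over $t$ costs another power of $\log n$. Letting $\omega'\uparrow\omega$ proves the upper bounds in parts 1 and 2 of the theorem.

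**3. The threshold.** We have the identity

$$2\alpha+\eta-\omega(2\alpha+q)=2(\alpha-\rho)(1-\omega). \tag{2.15}$$

If $\gamma<1$, take $\omega'=1$. If $\rho\ge\alpha$ and $\gamma<\gamma_*$, take $\omega'>\Phi(1,q)$. In either case (2.15) gives $r_0(\omega')=\Phi(1,q)$. Thus (2.12) bounds both risks at the classical rate, without logarithms.

Now let $\gamma>\gamma_*$. If $\rho\ge\alpha$, both exponents are at most $\omega<\Phi(1,q)$. If $\rho<\alpha$, then $\Phi(\omega,\eta)<\Phi(1,q)$ by (2.15), and $\Phi(\bar\omega,q\bar\omega)<\Phi(1,q)$ because $\bar\omega<1$. So both exponents are again smaller than $\Phi(1,q)$.

### 2.4. Lower bounds

Fix a smooth function $0\le\psi\le1$, supported in the unit ball, with $\psi(0)=1$. Let $t\le t_0$, where $t_0$ is a small constant. For points $u,\tilde u$ of the cube at distance $2t$, call

$$\varphi=\psi((\cdot-u)/t)-\theta\,\psi((\cdot-\tilde u)/t)$$

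a bump at $u$, where $\theta\asymp1$ is chosen so that $\int\varphi\,dP_U=0$.

For the risk at a point, take $K=1$ bump at $u_0$. For the $L_2$ risk, take $K\asymp t^{-q}$ bumps with disjoint supports. For $|x_l|\le1$, we have $t^\alpha\sum x_l\varphi_l\in\Lambda^\alpha(C)$, and likewise with $\rho$ in place of $\alpha$. Identify $\varphi_l$ with its vector of values at the design points. Then $\|\varphi_l\|^2\lesssim N=nt^q$ when $N\ge1$.

Put $\varphi_{\mathbf s}=\sum s_l\varphi_l$. Suppose that $P_{\mathbf s}$ is a mixture of models in $\mathcal P$, all with $f=A\varphi_{\mathbf s}$ for a scalar $A$. If neighboring mixtures are within total variation $1/2$, Lemma 2.1(1) shows that the corresponding risk is $\gtrsim A^2$.

First take $\beta=0$, standard normal $X_i$, $t=n^{-1/(2\alpha+q)}$ and $A=ct^\alpha$. By (2.1), neighboring laws have squared Hellinger distance $O(c^2)$. For small $c$, both risks are therefore $\gtrsim n^{-2\alpha/(2\alpha+q)}$. This settles $\gamma\le1$ and the lower bound in part 3.

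**Proposition 2.7.** *Let $\gamma>1$, $\omega<\omega''<1$ and $0<t\le t_0$. The quantity*

$$(\log n)^{-4}\min\{t^{2\alpha},\ \lambda^{1-\omega''}N^{-\omega''}\}$$

*is, up to a constant, a lower bound*

- *(I) for $R_n(u_0)$, with $\lambda=t^{2\rho}$;*
- *(II) for $R_n$, with $\lambda=t^{2\rho+q}$;*
- *(III) for $R_n$, with $\lambda=\min\{t^{2\rho},N^{-1/2}\}$.*

In (II), the mean of $X$ has a different direction on each bump. In (III), it has a single direction, with a sign pattern too weak to be recovered from the covariates.

*Proof.* If $\lambda<1/N$, the classical bound suffices. Otherwise apply Lemma 2.5(2) with $\tau=(N\lambda)^{-1/2}$.

*Step 1: the models.* Put $b_0=t^\rho/\log n$ in (I) and (II), and $b_0=\sqrt\lambda/\log n$ in (III). Define vectors in $\mathbb R^{k_0}$ by

$$\mathbf b_j=b_0\sqrt{|\nu_j|},\qquad \mathbf c_j=c_0\operatorname{sign}(\nu_j)\sqrt{|\nu_j|}.$$

Here $c_0$ is the largest number for which $b_0c_0\le\sqrt\lambda/\log^2n$ and $A=\mathbf b'\mathbf c\le t^\alpha/\log^2n$. Since $A=b_0c_0r(0)$, its square is at least of the order claimed.

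In (I) and (II), let $k=Kk_0$, repeat the list of the $\ell_j$ a total of $K$ times, and put

$$\mathbf m(u)=(\varphi_1(u)\mathbf b,\dots,\varphi_K(u)\mathbf b),\qquad \mathbf x=-(s_1\mathbf c,\dots,s_K\mathbf c).$$

In (III), put $k=k_0$, $\mathbf m=\varphi_{\mathbf s}\mathbf b$ and $\mathbf x=-\mathbf c$. In all cases $\sup\|\mathbf m\|=o(1)$, $\|\mathbf x\|=o(1)$ and $k^2=o(n)$. For the last statement in (II), note that $N\lambda\ge1$ implies $K^2\lesssim n^{q/(\rho+q)}$.

For a $p\times k$ matrix $g$ with columns $g_j$, let $T=g'g$ and $\Sigma_g=(I+gg')^{-1}$. Consider the model

$$X_i\sim N\big(\Sigma_gg\,\mathbf m(U_i),\Sigma_g\big),\qquad a=0,\qquad \beta=g\mathbf x,\qquad f=-\mathbf x'\mathbf m=A\varphi_{\mathbf s}.$$

Because $\|\Sigma_gg\|\le1/2$, this model belongs to $\mathcal P$ whenever $\|T\|\le\kappa-1$.

*Step 2: the prior.* Let $B=\sum_i\mathbf m(U_i)\mathbf m(U_i)'$. This matrix does not depend on $\mathbf s$, since the bumps have disjoint supports. Give $g$ the density

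$$\pi_B(g)\propto\det(I+T)^{-n/2}\exp\Big\{-\tfrac12\operatorname{tr}B(I+T)^{-1}-\tfrac n2\sum_j\ell_j\|g_j\|^2\Big\}.$$

Put $\gamma_n=(p-k-1)/n$. On the positive definite cone, $T$ has density proportional to $e^{-\Psi}$, where

$$\Psi(T)=\tfrac n2\Big\{-\gamma_n\log\det T+\log\det(I+T)+\sum_j\ell_jT_{jj}\Big\}+\tfrac12\operatorname{tr}B(I+T)^{-1}.$$

The functions $\log\det(I+T)-\log\det T$ and $\operatorname{tr}B(I+T)^{-1}$ are convex. Hence

$$\Psi+\tfrac n2(\gamma_n-1)\log\det T\quad\text{is convex}. \tag{2.16}$$

Let $T_0$ be diagonal, with entries $t_j$ solving $\gamma_n/t_j-1/(1+t_j)=\ell_j$. Since $\ell_j\ge\ell_*>\ell_0$, we have $\|T_0\|\le\kappa-1-c$. Also $\|\nabla\Psi(T_0)\|_F\le\|B\|_F=o(n)$.

Write $\xi=\|T-T_0\|_F$. By (2.16),

$$\langle\nabla\Psi(T)-\nabla\Psi(T_0),T-T_0\rangle\gtrsim n\operatorname{tr}\{T_0^{-1}(T-T_0)T^{-1}(T-T_0)\}\gtrsim\frac{n\xi^2}{1+\xi}.$$

The density vanishes on the boundary of the cone. Integration by parts therefore gives $\mathbb E\langle\nabla\Psi(T),T-T_0\rangle=k(k+1)/2$. Using $\xi\le1+2\xi^2/(1+\xi)$, we obtain $\mathbb E\{\xi^2/(1+\xi)\}=o(1)$.

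Thus $\pi_B(\|T\|\le\kappa-1)\to1$. Conditioning on this event changes each mixture by $o(1)$ in total variation, so we may compute with $\pi_B$ itself.

*Step 3: the mixture laws.* Let $X$ be the $n\times p$ covariate matrix, and now put $G=XX'/n$. Let $\mathbf m_j\in\mathbb R^n$ hold the values of the $j$th coordinate of $\mathbf m$ at the design points. Completing the square shows that the joint density of $(g,X)$ is

$$C(B)\exp\Big\{-\tfrac12\|X\|_F^2-\tfrac12\sum_j\big(\|Xg_j-\mathbf m_j\|^2+n\ell_j\|g_j\|^2\big)\Big\}. \tag{2.17}$$

Given $X$, the $g_j$ are thus independent Gaussian vectors, with means $(X'X+n\ell_j)^{-1}X'\mathbf m_j$ and covariances $(X'X+n\ell_j)^{-1}$. Since $Y=\sum_j\mathbf x_j(Xg_j-\mathbf m_j)+\varepsilon$, conditionally on $X$ we have

$$Y=b_0c_0\,r(G)\varphi_{\mathbf s}+\mathcal G+\varepsilon .$$

Here $\mathcal G$ is centered Gaussian, independent of $\varepsilon$, with a covariance that does not depend on $\mathbf s$.

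For every $g$, the mean of $X$ has norm $o(\sqrt n)$. Moreover, $\Sigma_g$ lies between the identity and a projection of rank at least $p-k$. By Lemma 2.1(3), the spectrum of $G$ lies in $I$ with probability $1-o(1)$.

On that event, (2.1) and the data processing inequality control the effect of flipping $s_l$. The conditional laws of $Y$ have squared Hellinger distance at most

$$4p_*b_0^2c_0^2\|r(G)\varphi_l\|^2\lesssim\frac{\|\varphi_l\|^2}{N\log^4n}=o(1). \tag{2.18}$$

In (I) and (II), the law of $X$ does not depend on $\mathbf s$, and the proof is complete.

*Step 4: the law of $X$ in case (III).* Let $\tilde{\mathbf s}$ be $\mathbf s$ with its $l$th sign flipped. Integrating (2.17) over $g$ shows that the Kullback distance between the two laws of $X$ is

$$\tfrac12\sum_j\mathbf b_j^2\,\mathbb E_{\mathbf s}\big(\varphi_{\tilde{\mathbf s}}'M_j\varphi_{\tilde{\mathbf s}}-\varphi_{\mathbf s}'M_j\varphi_{\mathbf s}\big),\qquad M_j=\ell_j(G+\ell_j)^{-1}. \tag{2.19}$$

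Condition on $g$, and rotate $\mathbb R^n$ so that $\varphi_{\mathbf s}$ points along the first axis. The rows of $X$ remain independent Gaussian. Only the first has a nonzero mean $\mu$, and $\|\mu\|^2\lesssim nb_0^2$. By invariance, $\mathbb EM_j=\operatorname{diag}(d_1,d_2,\dots,d_2)$. Let $\vartheta$ be the common diagonal entry when $\mu$ is replaced by zero.

The first diagonal entry of $M_j$ equals $(1+x'\mathcal Ax)^{-1}$. Here $x$ is the first row, and $\mathcal A$ is a positive definite matrix determined by the other rows, with $\|\mathcal A\|\le1/(n\ell_*)$. Symmetry of the centered row and convexity of $y\mapsto1/(1+y)$ give

$$d_1\ge\vartheta-\frac{\|\mu\|^2}{n\ell_*}\ge\vartheta-Cb_0^2 .$$

Replacing one row changes $\operatorname{tr}M_j$ by at most one, so $d_1+(n-1)d_2\le n\vartheta+1$. It follows that $d_2-d_1\le C(b_0^2+1/n)$.

The vectors $\varphi_{\tilde{\mathbf s}}$ and $\varphi_{\mathbf s}$ have equal length. The component of the former orthogonal to the latter has squared length at most $4\|\varphi_l\|^2$. Hence (2.19) is at most

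$$C\|\varphi_l\|^2b_0^2(b_0^2+1/n)=o(1), \tag{2.20}$$

because $Nb_0^4\le(\log n)^{-4}$. Together with (2.18), this proves (III). □

To finish, take $t=t_0$ if $y\le0$, and $t=n^{-x/(2\alpha+y)}$ if $y>0$. Then

$$\min\{t^{2\alpha},n^{-x}t^{-y}\}\asymp n^{-\Phi(x,y)}.$$

With all exponents evaluated at $\omega''$, case (I) gives $\Phi(\omega,\eta)$ and case (II) gives $\Phi(\omega,\eta-q(1-\omega))$.

In case (III), the minimum in the proposition equals $\min\{t^{2\alpha},n^{-\omega}t^{-\eta},n^{-\bar\omega}t^{-q\bar\omega}\}$. If $\eta>0$, the smaller of the two corresponding choices of $t$ gives the third entry of $r_2$. If $\eta\le0$, that entry is no smaller than the second and can be omitted. Letting $\omega''\downarrow\omega$ completes the proof of Theorem 2.2. □

## 3. Optimal rates of convergence for the random design case

Now the pairs $(X_i,U_i)$ are iid. The law $P_U$ of $U_i$ has a fixed density on $[0,1]^q$ that is bounded above and away from zero. The class $\mathcal P$, the errors and the risks are as in Section 2.

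The main new difficulty is that the prior $\pi_B$ depends on the design, which is now part of the data. We remove this dependence with the following inequality.

**Lemma 3.1** (Brascamp and Lieb (1976)). *Let $T$ have density proportional to $e^{-\Psi}$ on an open convex set, where $\Psi$ is smooth with positive definite Hessian. For smooth square integrable $F$,*

$$\operatorname{Var}F(T)\le\mathbb E\langle(\nabla^2\Psi)^{-1}\nabla F,\nabla F\rangle .$$

**Theorem 3.2.** *Under this random design, all three conclusions of Theorem 2.2 hold. The estimators do not use the design density, and the lower bounds hold when it is known.*

*Proof.* 1. *Upper bounds.* The number $nt_*^q$ grows at least as a power of $n$. Apply Bernstein's inequality to the Gram matrices of the rescaled monomials, and take a union bound over the dyadic cubes. Property (D) then holds with probability at least $1-n^{-2}$. When it fails, set $\hat f=0$. When it holds, Sections 2.2 and 2.3 apply conditionally on the design. They give a piecewise polynomial estimator $\hat F$ of $a+f$ with the stated risk.

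Put $\hat f=\hat F-n^{-1}\sum_i\hat F(U_i)$. The function $a+f$ is uniformly within $O(t_*^\alpha)$ of a piecewise polynomial at scale $t_*$. Property (D) therefore gives

$$\Big|\frac1n\sum_i(\hat F-a-f)(U_i)\Big|^2\lesssim\int(\hat F-a-f)^2+t_*^{2\alpha}.$$

Also $\mathbb E\{n^{-1}\sum_if(U_i)\}^2\le M^2/n$. Centering thus preserves both upper bounds.

2. *Lower bounds.* The bumps have mean zero under $P_U$, and $\mathbb E\|\varphi_l\|^2\lesssim N$. The classical bound and the bounds (2.18) and (2.20) are linear in $\|\varphi_l\|^2$, so they remain valid after averaging over the design. Thus neighboring mixtures are close when $g$ is drawn from $\pi_B$ given the design.

Let $B_0=\mathbb EB$, which does not depend on $\mathbf s$. The prior $\pi_{B_0}$ is independent of the design. By Step 2 of Proposition 2.7, it gives probability $1-o(1)$ to models in $\mathcal P$. It remains to compare it with $\pi_B$.

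The priors indexed by the segment from $B_0$ to $B$ form an exponential family with sufficient statistic

$$F(T)=\tfrac12\operatorname{tr}(B-B_0)(I+T)^{-1}.$$

For every member of this family, (2.16) shows that the Hessian of $\Psi$ in a symmetric direction $\Delta$ is at least $\frac n2(\gamma_n-1)\operatorname{tr}(T^{-1}\Delta T^{-1}\Delta)$. Lemma 3.1 gives

$$\operatorname{Var}F\lesssim\frac1n\,\mathbb E\|T^{1/2}(\nabla F)T^{1/2}\|_F^2\le\frac{\|B-B_0\|_F^2}n .$$

The Kullback distance between $\pi_B$ and $\pi_{B_0}$ is at most half the largest of these variances. Its expectation over the design is therefore

$$\lesssim n^{-1}\mathbb E\|B-B_0\|_F^2\le\sup_u\|\mathbf m(u)\|^4=o(1).$$

By Pinsker's inequality, replacing $\pi_B$ by $\pi_{B_0}$ changes each mixture by $o(1)$ in total variation. Proposition 2.7 consequently holds for the random design, and the same choices of $t$ give the theorem. □
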